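# Velocity jump processes: a sharp third-order barrier for the approximation of the Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOUNCE method of Monmarché, Weisman, Lagardère and Piquemal replaces long-range forces by random velocity jumps. In continuous time this preserves the canonical measure but alters the dynamics. We determine how accurate the dynamics can be with a mean number Λ of jumps per unit time. We consider smooth forces on a torus and the Markov processes in position and velocity that combine a constant friction matrix with arbitrary continuous jump kernels and preserve the canonical measure. Accuracy is the weak error with respect to the Langevin diffusion on a fixed time interval, uniformly in the initial condition. Jumps that conserve the kinetic energy, as in BOUNCE, cannot make this error vanish. If the thermostat is unchanged, as in the later JUMP method, the optimal error is of order Λ⁻¹. In general it is of order Λ⁻³: we construct a process with this accuracy and prove that no process in the class does better. The construction also gives the diffusion coefficient at third order.

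## I. Introduction

Long-range forces account for much of the cost of molecular dynamics. Multi-timestep integrators such as RESPA [1] evaluate them less often, with an error of second order in the outer time-step. The BOUNCE method [2] treats them instead through random reflections of the velocities, added to a Langevin diffusion driven by the remaining forces. The continuous-time process samples the canonical measure exactly, and the experiments of [2] show little change in the diffusion coefficient when the jumps carry a small part of the forces.

Gentler jumps have since been designed. Monmarché, Rousset and Zitt [3] introduced kernels that interpolate between reflections and a drift. They proved convergence to the drift dynamics, without a rate, and a formal expansion in [3] shows an extra friction at first order. These kernels underlie the JUMP integrator [4], whose ergodicity and time discretization are studied in [5]. All three works point out a trade-off between the number of jumps and the fidelity of the dynamics. To our knowledge, the best possible trade-off was not known. Lower bounds on event counts such as [6] concern the cost of sampling in high dimension.

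This paper determines that trade-off for smooth periodic systems and for processes with no variables besides positions and velocities (Section III A). For a fixed decomposition of the forces, with a non-zero total force treated by jumps, the optimal weak error is as follows.

| Constraint on the process | Optimal error with Λ jumps per unit time |
|---|---|
| Jumps conserve the kinetic energy, as in [2] | bounded away from 0 |
| Thermostat unchanged, as in [4, 5] | of order Λ⁻¹ |
| Neither | of order Λ⁻³ |

Several ingredients have precedents.

- The positivity of the fourth moment of the jumps underlies Pawula's theorem [7]. Tankov [8] uses a fourth-moment criterion to design rate-optimal approximations of Lévy-driven equations.
- Our second-moment bound is of the type of the kinetic uncertainty relation [9].
- Lowering the thermostat noise to compensate for another noise is used in stochastic gradient methods [10], and together with Metropolized kicks in [11].
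- Our weights resemble locally balanced proposals [12], and we use Kurtz's perturbed test functions [13].

We first describe the problem and state the results. We then construct the third-order process, prove the lower bounds, and finally consider the diffusion coefficient.

## II. Method

### A. Approximating the Langevin dynamics: requirements

As in [5], the temperature and the masses are set to 1. A state is $z=(q,v)\in\mathbb T^d\times\mathbb R^d$. The potential $U$ is smooth, $\mu$ is the probability measure with density proportional to $e^{-U(q)-|v|^2/2}$, and $\langle f,g\rangle=\int fg\,d\mu$. For a symmetric matrix $\Gamma$, write
$$\mathcal O_\Gamma f=\operatorname{tr}(\Gamma\nabla_v^2f)-\Gamma v\cdot\nabla_vf .$$
The reference dynamics is the Langevin diffusion with friction $\gamma>0$, whose generator is
$$\mathcal L=v\cdot\nabla_q-\nabla U\cdot\nabla_v+\mathcal O_{\gamma I}.$$

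Following [2], we decompose $\nabla U=F_0+F$ and $F=\sum_{i=1}^KF_i$, with smooth vector fields. Only $F_0$ may be used as a drift. Given bounds $L_i\geqslant\|F_i\|_\infty$, set
$$S=\sum_{i=1}^K\int|F_i|\,d\mu,\qquad L=\sum_{i=1}^KL_i\geqslant S,$$
and assume $S>0$.

Fix $T>0$. Let $\mathcal F$ be the set of smooth functions that vanish for $|v|\geqslant1$ and whose partial derivatives of order 0 to 4 are bounded by 1. The weak error of a Markov semigroup $(P_t)$ is
$$\mathrm{Err}=\sup_{t\leqslant T}\ \sup_{f\in\mathcal F}\ \|P_tf-e^{t\mathcal L}f\|_\infty .$$

Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ and those in $O(\cdot)$ depend only on $(d,U,\gamma,T)$. In particular they are independent of $K$, of the decomposition and of the jumps.

### B. Why the order is three

We begin with a heuristic. In dimension one, let the velocity make jumps of size $x$ at rate $\nu(dx)$, where $\nu$ has mass Λ. The first moment of $\nu$ must be $-F$. The second is positive, but it acts as a thermostat and can be subtracted from the existing one. The third can be cancelled by making some jumps against the force. Nothing can absorb the fourth, which is at least $F^4/\Lambda^3$ by Hölder's inequality.

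Two difficulties remain. The moments must be matched while $\mu$ stays exactly invariant, and without knowing the forces that are not being evaluated. Moreover, close semigroups need not have close generators: rates may oscillate on scales that shrink with Λ and average out. The lower bound therefore cannot be read from a Taylor expansion.

## III. Theoretical settings

### A. The continuous-time processes

Let $\Gamma\succeq0$ be a constant matrix, and let $k_i(z,dv')$, $1\leqslant i\leqslant K$, be finite kernels, weakly continuous in $z$. No quantitative regularity is required. The process $Z=(Q,V)$ follows the diffusion with generator
$$\mathcal L_0=v\cdot\nabla_q-F_0\cdot\nabla_v+\mathcal O_\Gamma,$$
and jumps from $z=(q,v)$ to $z'=(q,v')$ at rate $k=\sum_ik_i$. We write
$$\Delta f=f(z')-f(z),\qquad \mathcal J_if=\int\Delta f\,k_i(z,dv'),\qquad \lambda(z)=k(z,\mathbb R^d).$$
The equilibrium fluxes are $\pi_i=\mu(dz)k_i(z,dv')$ and $\pi=\sum_i\pi_i$. The *cost* is $\Lambda=\int\lambda\,d\mu$. It counts accepted jumps only, so a lower bound on Λ also bounds the number of proposals of any thinning algorithm.

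The process is *admissible* if it is non-explosive, leaves $\mu$ invariant, has $\Lambda<\infty$, and satisfies
$$\int\Delta f\,d\pi_i=-\langle v\cdot F_i,f\rangle\qquad\text{for all }i\text{ and all bounded measurable }f. \tag{1}$$
This is the factorization condition [3, Eq. (2.8)], on which [2, 4, 5] are built.

Integration by parts gives the adjoint of $\mathcal L_0$ in $L^2(\mu)$:
$$\mathcal L_0^*=\check{\mathcal L}_0+v\cdot F,\qquad \check{\mathcal L}_0=-v\cdot\nabla_q+F_0\cdot\nabla_v+\mathcal O_\Gamma. \tag{2}$$
Hence, for $K=1$, (1) follows from the invariance of $\mu$ and Dynkin's formula. A process that does not balance the forces one by one is thus covered by taking the decomposition $F_0+F$.

Let $\check f(q,v)=f(q,-v)$. The process is *time-symmetric* if, like the Langevin diffusion, it satisfies
$$\langle g,P_tf\rangle=\langle\check f,P_t\check g\rangle. \tag{3}$$

### B. Main results

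**Theorem 1.** *There exist $c,\varepsilon_0>0$ such that every admissible process with $\mathrm{Err}\leqslant\varepsilon$, where $0<\varepsilon\leqslant\varepsilon_0$, has the following properties.*

1. *$\Lambda\geqslant cS^2$ and $\displaystyle\varepsilon\geqslant\frac{c\,S^4}{(1+S)\Lambda^3}$.*
2. *If the process is time-symmetric, then $\varepsilon\geqslant cS^4/\Lambda^3$.*
3. *If $\Gamma\succeq\gamma I$, then $\varepsilon\geqslant cS^2/\Lambda$.*
4. *If all jumps preserve $|v|$ and $F\not\equiv0$, then $\varepsilon\geqslant c'$, where $c'>0$ depends only on $(d,U,\gamma,T,F)$.*

For each $i$, fix a non-zero orthogonal projection $\Pi_i$ with $\Pi_iF_i=F_i$. The identity is always possible. For the pair forces of [2], one takes the projection on the atom on which $F_i$ acts. Set
$$\Gamma_h=\gamma I-h\sum_{i=1}^KL_i\Pi_i .$$

**Theorem 2.** *For $0<h\leqslant1/2$ and any $\Gamma\succeq0$, the kernels of Section IV define an admissible time-symmetric process. At equilibrium, its mean numbers of jumps and of evaluations of the $F_i$, $i\geqslant1$, per unit time are at most $CL/h$. Moreover:*

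1. *if $\Gamma=\Gamma_h\succeq0$, which is possible when $hL\leqslant\gamma$, then $\mathrm{Err}\leqslant CLh^3$;*
2. *if $\Gamma=\gamma I$, then $\mathrm{Err}\leqslant CLh$.*

When the bounds $L_i$ are of the right size, the two theorems also match in their dependence on the forces.

**Corollary 3.** *Suppose that $L\leqslant\kappa S$ and $0<\varepsilon\leqslant\min(\varepsilon_0,S)$. Up to constants depending only on $(d,U,\gamma,T,\kappa)$, the least cost of an admissible time-symmetric process with $\mathrm{Err}\leqslant\varepsilon$ is*
$$S^2+S^{4/3}\varepsilon^{-1/3}.$$
*Under the constraint $\Gamma=\gamma I$, it is $S^2/\varepsilon$.*

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, apply Theorem 2 with $h=\min\{1/2,\gamma/L,(\varepsilon/CL)^{1/3}\}$ and $h=\min\{1/2,\varepsilon/CL\}$ respectively, and use $\varepsilon\leqslant L$. ∎

## IV. A third-order example

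### A. The jump mechanism

Fix $i$, write $\Pi=\Pi_i$, and let $n$ be its rank. Let $d\omega$ be the uniform probability measure on the unit sphere of its range, so that $\int\omega\omega^{\mathsf T}d\omega=\Pi/n$. With $\theta(r)=\min\{1,(2-r)_+\}$, define for $s\in\{h,2h\}$
$$W_s(v,\omega)=e^{-s\,v\cdot\omega/2-s^2/8}\ \theta\big(h|\Pi v+s\omega/2|\big),$$
$$\rho(v)=\Pi v+\frac nh\int\omega\Big(\frac83W_h-\frac13W_{2h}\Big)d\omega .$$
Let $R_i=I-2F_iF_i^{\mathsf T}/|F_i|^2$ be the reflection used in BOUNCE. The kernel $k_i$ consists of three kinds of jumps:

- short kicks $v\to v+h\omega$, at rate $\frac{4n}{3h}(L_i-F_i\cdot\omega)W_h\,d\omega$;
- long kicks $v\to v+2h\omega$, at rate $\frac{n}{6h}(L_i+F_i\cdot\omega)W_{2h}\,d\omega$;
- bounces $v\to R_iv$, at rate $(F_i\cdot\rho(v))_+$.

The short kicks deliver 4/3 of the force and the long ones take back 1/3. The bounces are rare and make $\mu$ exactly invariant.

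Let $m$ be the standard Gaussian density and $\bar m(u)=m(u)\theta(h|\Pi u|)$. Then
$$m(v)W_s(v,\omega)=\bar m(v+s\omega/2). \tag{4}$$
With $u=v+s\omega/2$, the exponent in $W_s$ equals $-s\,u\cdot\omega/2+s^2/8$. Since $|\Pi u|\leqslant2/h$ wherever $W_s\neq0$, we have $W_s\leqslant e^3$.

The kicks therefore have bounded rates and sizes. The bounces preserve $|v|$ and their rate grows at most linearly in $|v|$. Hence the process is non-explosive and $\Lambda<\infty$. The kernels are weakly continuous, because the bounce rate vanishes with $F_i$.

### B. Invariance of the canonical measure

Fix $q$ and consider kicks of length $s$ at rate $(L_i\mp F_i\cdot\omega)W_s\,d\omega$. By (4), their incoming minus outgoing flux at $v$ is
$$\int(L_i\mp F_i\cdot\omega)\big[\bar m(v-s\omega/2)-\bar m(v+s\omega/2)\big]d\omega=\pm2m(v)\int F_i\cdot\omega\,W_s\,d\omega .$$
The two kinds of kicks thus contribute $m\,F_i\cdot(\rho-v)$.

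The map $\rho$ commutes with every orthogonal matrix that commutes with $\Pi$, in particular with $R_i$ and $-I$. So $F_i\cdot\rho(R_iv)=-F_i\cdot\rho(v)$, and the bounces contribute $-m\,F_i\cdot\rho$. The total is $-m\,F_i\cdot v$, which proves (1).

Each of the three fluxes is invariant under $(v,v')\mapsto(-v',-v)$. For the kicks, this map preserves $v'-v$ and changes the sign of the midpoint, and $\bar m$ is even. For the bounces, $F_i\cdot\rho(-R_iv)=F_i\cdot\rho(v)$. Hence (3) holds with the kernel $k$ in place of $P_t$.

In particular the incoming flux is $\check\lambda\mu$, so that (1) reads $\check\lambda=\lambda-v\cdot F$. With (2), this gives
$$(\mathcal L_0-\lambda)^*=\check{\mathcal L}_0-\check\lambda .$$
It follows that the killed semigroup $A_t=e^{t(\mathcal L_0-\lambda)}$ satisfies (3). Indeed, the noise is additive and the drifts have bounded derivatives. Thus $e^{t\mathcal L_0}$ and the Feynman–Kac semigroup $e^{t(\check{\mathcal L}_0+v\cdot F)}$ map $C_c^\infty$ to smooth functions that grow at most exponentially in $v$, together with their derivatives. They are adjoint by integration by parts. The killing is added by inserting factors $e^{-t\lambda/N}$ at $N$ equally spaced times and letting $N\to\infty$.

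Finally, expanding on the number of jumps,
$$P_t=\sum_{j\geqslant0}\int_{t_0+\dots+t_j=t}A_{t_0}kA_{t_1}\cdots kA_{t_j}. \tag{5}$$
Every factor satisfies (3), and the domain of integration is invariant under reversal of the times, so $P_t$ satisfies (3). Taking $g=1$ shows that $\mu$ is invariant. The process is admissible and time-symmetric.

### C. The weak error

For smooth $g$, let $N_g(q,v)$ be the supremum of $|\nabla_v^jg(q,w)|$ over $0\leqslant j\leqslant4$ and $\big||w|-|v|\big|\leqslant1$.

**Lemma 4.** *We have $|\rho(v)|\leqslant Ch^3(1+|v|)^4$ and*
$$\big|\mathcal J_ig+F_i\cdot\nabla_vg-hL_i\mathcal O_{\Pi_i}g\big|\leqslant CL_ih^3(1+|v|)^4N_g .$$

*Proof.* The bounces contribute at most $2L_i|\rho|N_g$ to $|\mathcal J_ig|$, so it suffices to treat $\rho$ and the kicks.

Suppose first that $h|\Pi v|\leqslant1/2$, so that the cutoff $\theta$ equals 1. The kicks contribute
$$\frac nh\int\Big[\frac43(L_i-F_i\cdot\omega)G(h)+\frac16(L_i+F_i\cdot\omega)G(2h)\Big]d\omega,$$
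where $G(s)=e^{-s\,v\cdot\omega/2-s^2/8}\big(g(q,v+s\omega)-g(q,v)\big)$. On $[0,2h]$,
$$G(s)=a_1s+a_2s^2+a_3s^3+O\big(s^4(1+|v|)^4N_g\big),$$
with $a_j(-\omega)=(-1)^ja_j(\omega)$ and
$$a_1=\omega\cdot\nabla_vg,\qquad 2a_2=\omega\cdot\nabla_v^2g\,\omega-(v\cdot\omega)(\omega\cdot\nabla_vg).$$
For odd $j$, the term of order $j$ contributes
$$nh^{j-1}\Big(\frac{2^j}6-\frac43\Big)\int(F_i\cdot\omega)a_j\,d\omega .$$
This equals $-F_i\cdot\nabla_vg$ for $j=1$ and zero for $j=3$. The term of order 2 contributes $2nhL_i\int a_2\,d\omega=hL_i\mathcal O_\Pi g$. The remainder has the announced size.

Expand $W_s$ in the same way in the definition of $\rho$. The even orders integrate to zero, the first order gives $-\Pi v$, and the third order cancels. The remainder is $O(h^3(1+|v|)^4)$.

Suppose now that $h|\Pi v|>1/2$. Since $W_s\leqslant e^3$, we have $|\rho|\leqslant|v|+C/h\leqslant C|v|$. The contribution of the kicks and the two differential terms are each at most $CL_i(1+|v|)N_g$. Multiplying these bounds by $(2h|v|)^3\geqslant1$ concludes the proof. ∎

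*Proof of the error bounds in Theorem 2.* Let $f\in\mathcal F$ and $g_t=e^{t\mathcal L}f$, with $t\leqslant T$. The derivatives of order 1 to 4 of the Langevin flow with respect to its initial condition are bounded by deterministic constants. Its velocity at time $t$ is $e^{-\gamma t}v$, plus a bounded term, plus a centred Gaussian of bounded variance. Since $f$ vanishes for $|v|\geqslant1$, we get $N_{g_t}\leqslant C(1+|v|)^{-4}$. Itô's formula gives
$$P_tf-e^{t\mathcal L}f=\int_0^tP_s\Big(\mathcal L_0+\sum_i\mathcal J_i-\mathcal L\Big)g_{t-s}\,ds .$$
If $\Gamma=\Gamma_h$, the operator in brackets is the sum over $i$ of those in Lemma 4, and the integrand is at most $CLh^3$. If $\Gamma=\gamma I$, there is an additional term $h\sum_iL_i\mathcal O_{\Pi_i}g_{t-s}$, bounded by $CLh$. ∎

### D. The algorithm and its cost

The jumps of type $i$ are simulated by thinning:

1. Propose short kicks at rate $\frac{8nL_i}{3h}W_h\,d\omega$, long kicks at rate $\frac{nL_i}{3h}W_{2h}\,d\omega$, and bounces at rate $L_i|\rho|$. These rates do not involve the forces.
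2. At a proposal, evaluate $F_i(q)$.
3. Accept with probability $\frac{L_i-F_i\cdot\omega}{2L_i}$, $\frac{L_i+F_i\cdot\omega}{2L_i}$ or $\frac{(F_i\cdot\rho)_+}{L_i|\rho|}$ respectively.

By (4), $\int W_s\,d\mu\leqslant1$. With Lemma 4, the mean number of evaluations of $F_i$ per unit time is at most $3nL_i/h+CL_ih^3$. This completes the proof of Theorem 2.

For pair forces, $n=3$ and each jump affects one atom, as in BOUNCE. If $\ell$ is the sum of the bounds $L_i$ attached to an atom, its friction is lowered from $\gamma$ to $\gamma-h\ell$. It requires at most $9\ell/h+O(\ell h^3)$ pair evaluations per unit time.

## V. The lower bounds

Throughout this section the process is admissible. We denote by $C_b$ the bounded continuous functions, and set $\mathcal C=\mathbb R+C_c^\infty$.

The semigroup preserves $C_b$. Indeed, for $0\leqslant f\leqslant1$ continuous, (5) and Fatou's lemma show that $P_tf$ and $P_t(1-f)$ are lower semicontinuous, and their sum is 1.

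We write $y\in\mathcal D$ and $\mathcal Gy=b$ when $y,b\in C_b$ and $P_ty-y=\int_0^tP_sb\,ds$ for all $t$. For $f\in C_b$, the semigroup property gives
$$\int_0^tP_sf\,ds\in\mathcal D,\qquad\mathcal G\int_0^tP_sf\,ds=P_tf-f. \tag{6}$$

### A. Two estimates at equilibrium

The next lemma requires no derivative of $y$. This is what allows us to handle oscillating kernels.

**Lemma 5.** *For $g\in\mathcal C$ and $y\in C_b$,*
$$\lim_{s\to0}\frac1s\langle g,P_sy-y\rangle=\mathcal B(g,y):=\langle\check{\mathcal L}_0g,y\rangle-\int y(z')\,\Delta g\,d\pi, \tag{7}$$
$$\lim_{s\to0}\frac1s\langle y,P_sg-g\rangle=\langle y,\mathcal L_0g\rangle+\int y(z)\,\Delta g\,d\pi. \tag{8}$$
*If moreover $y\in\mathcal D$, then*
$$\int(\Delta y)^2d\pi\leqslant-2\langle y,\mathcal Gy\rangle+4\langle y,\mathcal O_\Gamma g\rangle-2\langle g,\mathcal O_\Gamma g\rangle. \tag{9}$$

*Proof.* Let $Z^0$ be the diffusion with generator $\mathcal L_0$ that has the same initial condition and Brownian motion as $Z$. Let $\Omega_s$ be the event that $Z$ jumps in $[0,s]$. Outside $\Omega_s$ we have $Z_s=Z_s^0$. For bounded continuous $H$,
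$$\frac1s\mathbb E_\mu\big[H(Z_0,Z_s,Z_s^0)1_{\Omega_s}\big]\longrightarrow\int H(z,z',z)\,d\pi. \tag{10}$$
For a fixed initial condition, the corresponding limit follows from the weak continuity of $k$, since two jumps or more have probability $o(s)$. To integrate it, note that $s^{-1}\mathbb P_z(\Omega_s)\to\lambda(z)$, while $s^{-1}\mathbb P_\mu(\Omega_s)\leqslant\int\lambda\,d\mu$ by stationarity. By Scheffé's lemma this convergence holds in $L^1(\mu)$, which gives the required uniform integrability.

Formula (8) follows directly from (10). Next,
$$\langle g,e^{s\mathcal L_0}y-y\rangle=\int_0^s\langle\mathcal L_0^*g,e^{t\mathcal L_0}y\rangle\,dt,$$
first for $y\in C_c^\infty$, and then for $y\in C_b$ by bounded pointwise approximation. By (10), the limit in (7) is therefore $\langle\mathcal L_0^*g,y\rangle+\int g(z)\Delta y\,d\pi$. Writing $g(z)\Delta y=\Delta(gy)-y(z')\Delta g$ and using (1) and (2) gives (7).

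Finally, set
$$\mathcal E_s(y,g)=s^{-1}\mathbb E_\mu\big[(y(Z_s)-y(Z_0))(g(Z_s)-g(Z_0))\big].$$
By stationarity, (7) and (8),
$$\mathcal E_s(y,g)\longrightarrow-2\langle y,\mathcal O_\Gamma g\rangle+\int\Delta y\,\Delta g\,d\pi,$$
and the same holds with $g$ in place of $y$. For $y\in\mathcal D$, we have $\mathcal E_s(y,y)\to-2\langle y,\mathcal Gy\rangle$. Restricting the expectation to $\Omega_s$ and using (10),
$$\liminf_{s\to0}\mathcal E_s(y-g,y-g)\geqslant\int(\Delta y-\Delta g)^2d\pi .$$
Expanding both sides gives (9). ∎

### B. Corrected observables

From now on $\mathrm{Err}\leqslant\varepsilon\leqslant\varepsilon_0\leqslant\min(1,T^2)$.

**Lemma 6.** *Let $u$ be a constant or a multiple of an element of $\mathcal F$. There is $\hat u\in\mathcal D$ such that*
$$\|\hat u-u\|_\infty+\|\mathcal G\hat u-\mathcal Lu\|_\infty\leqslant C_u\,\varepsilon,$$
*where $C_u$ depends only on $u$ and $(d,U,\gamma,T)$.*

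*Proof.* Let $w_t=P_tu-u-\int_0^tP_s\mathcal Lu\,ds$. This expression vanishes when $P_t$ is replaced by $e^{t\mathcal L}$, and $\mathcal Lu$ is a multiple of an element of $\mathcal F$. Hence $\|w_t\|_\infty\leqslant C_u\varepsilon$ for $t\leqslant T$. Set $\hat u=u+T^{-1}\int_0^Tw_t\,dt$. By (6), $\hat u\in\mathcal D$ and $\mathcal G\hat u=\mathcal Lu+w_T/T$. ∎

### C. Proof of Theorem 1

**Step 1: the jumps must carry the forces.** Choose a coordinate vector $e$ with $\sum_i\int|F_i\cdot e|\,d\mu\geqslant S/d$. Fix a smooth radial function $\zeta(v)\geqslant0$, not identically zero and supported in the unit ball. Set $\phi(v)=(e\cdot v)\zeta(v)$. Then $\int v\phi\,m\,dv=\alpha e$ for a constant $\alpha>0$.

Let $y\in C_b$ satisfy $\|y-\phi\|_\infty\leqslant\alpha/(2d)$. Apply (1) to $f=\operatorname{sign}(F_i(q)\cdot e)\,y$. Since jumps do not change $q$, and $\int|v\cdot F_i|\,d\mu\leqslant\int|F_i|\,d\mu$,
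$$\int|\Delta y|\,d\pi_i\geqslant\alpha\int|F_i\cdot e|\,d\mu-\frac\alpha{2d}\int|F_i|\,d\mu .$$
Summing over $i$ and using Hölder's inequality,
$$\int|\Delta y|^p\,d\pi\geqslant\frac{c\,S^p}{\Lambda^{p-1}},\qquad p=1,2,4. \tag{11}$$
This applies to $y=\phi$ and, if $\varepsilon_0$ is small, to $y=\hat\phi$.

**Step 2: the second moment.** Apply (9) with $y=\hat\phi$ and $g=\phi$. Lemma 6 and integration by parts give
$$\int(\Delta\hat\phi)^2d\pi\leqslant2\int\nabla\phi\cdot(\gamma I-\Gamma)\nabla\phi\,d\mu+C\varepsilon(1+\operatorname{tr}\Gamma). \tag{12}$$
A non-zero compactly supported function is not constant along any direction. Hence $\int\nabla\phi\cdot\Gamma\nabla\phi\,d\mu\geqslant c\operatorname{tr}\Gamma$.

For $\varepsilon_0$ small, (12) thus implies $\operatorname{tr}\Gamma\leqslant C$ and $\int(\Delta\hat\phi)^2d\pi\leqslant C$. By (11), $\Lambda\geqslant cS^2$. If $\Gamma\succeq\gamma I$, the right-hand side of (12) is at most $C\varepsilon$, and (11) proves assertion 3.

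**Step 3: the fourth moment.** For $0\leqslant j\leqslant4$, let $u_j=\phi^j$, $g_j=\phi^{4-j}$ and $b_j=(-1)^j\binom4j$. For any two states $z$ and $\tilde z$,
$$\sum_jb_j\,g_j(z)\,u_j(\tilde z)=\big(\phi(\tilde z)-\phi(z)\big)^4 .$$
The right-hand side vanishes to fourth order at $\tilde z=z$. Therefore
$$\sum_jb_jg_j\mathcal Lu_j=\sum_jb_jg_j\mathcal L_0u_j=0,\qquad\sum_jb_jg_j(z)\Delta u_j=(\Delta\phi)^4. \tag{13}$$
By (7), (8) and Lemma 6,
$$\mathcal B(g_j,\hat u_j)=\langle g_j,\mathcal Lu_j\rangle+O(\varepsilon),\qquad\mathcal B(g_j,u_j)=\langle g_j,\mathcal L_0u_j\rangle+\int g_j(z)\Delta u_j\,d\pi .$$

Let $x=\int|\Delta\phi|\,d\pi$, so that $x\geqslant cS$ by (11). We have $|\Delta g_j|\leqslant C|\Delta\phi|$. Also $\|\check{\mathcal L}_0g_j\|_{L^1(\mu)}\leqslant C(1+S)$, because $\operatorname{tr}\Gamma\leqslant C$ and $\int|F_0|\,d\mu\leqslant C+S$. The definition of $\mathcal B$ then gives
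$$|\mathcal B(g_j,\hat u_j-u_j)|\leqslant C\varepsilon(1+x).$$
Multiplying by $b_j$, summing, and using (13) and Hölder's inequality,
$$\frac{x^4}{\Lambda^3}\leqslant\int(\Delta\phi)^4d\pi\leqslant C\varepsilon(1+x).$$
Since $x^4/(1+x)$ is increasing and $x\geqslant cS$, assertion 1 follows.

**Step 4: time-symmetric processes.** To remove the factor $1+S$, we observe the process at time $\varepsilon$. For $t\leqslant\varepsilon$ and $f\in\{\mathcal Lu_j,\check g_j\}$, comparison with the Langevin diffusion gives $\|P_tf-f\|_\infty\leqslant C\varepsilon$. Hence
$$\langle g_j,P_\varepsilon\hat u_j-\hat u_j\rangle=\int_0^\varepsilon\langle g_j,P_t\mathcal G\hat u_j\rangle\,dt=\varepsilon\langle g_j,\mathcal Lu_j\rangle+O(\varepsilon^2).$$
With $\chi_j=\hat u_j-u_j$, the symmetry (3) gives
$$\langle g_j,P_\varepsilon\chi_j-\chi_j\rangle=\langle\check\chi_j,P_\varepsilon\check g_j-\check g_j\rangle=O(\varepsilon^2).$$
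Subtracting, and using (13),
$$\mathbb E_\mu\big(\phi(Z_\varepsilon)-\phi(Z_0)\big)^4=\sum_jb_j\langle g_j,P_\varepsilon u_j-u_j\rangle=O(\varepsilon^2).$$

The process
$$M_t=\hat\phi(Z_t)-\hat\phi(Z_0)-\int_0^t\mathcal G\hat\phi(Z_s)\,ds$$
is a càdlàg martingale, and $M_\varepsilon$ differs from $\phi(Z_\varepsilon)-\phi(Z_0)$ by at most $C\varepsilon$. By stationarity and the Burkholder–Davis–Gundy and Doob inequalities,
$$\varepsilon\int(\Delta\hat\phi)^4d\pi=\mathbb E_\mu\sum_{t\leqslant\varepsilon}(M_t-M_{t-})^4\leqslant\mathbb E_\mu[M]_\varepsilon^2\leqslant C\,\mathbb E_\mu M_\varepsilon^4\leqslant C\varepsilon^2 .$$
With (11), this proves assertion 2.

**Step 5: jumps that preserve $|v|$.** In this step constants may depend on $F$. Since $\zeta$ is radial, $\Delta\zeta=0$, and Itô's formula gives $P_t\zeta-\zeta=\int_0^tP_s\mathcal L_0\zeta\,ds$. Recall that $\Gamma$ is bounded. Applying the error bound to $\mathcal L_0\zeta$, and then to $\zeta$, we obtain for $t\leqslant T$
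$$P_t\zeta-\zeta=t\mathcal L_0\zeta+O(t\varepsilon+t^2),\qquad P_t\zeta-\zeta=t\mathcal L\zeta+O(\varepsilon+t^2).$$
Taking $t=\sqrt\varepsilon$ yields
$$\|-F\cdot\nabla\zeta+\mathcal O_{\gamma I-\Gamma}\zeta\|_\infty\leqslant C\sqrt\varepsilon .$$
The first term is odd in $v$ and the second is even. Hence $C\sqrt\varepsilon\geqslant\|F\cdot\nabla\zeta\|_\infty>0$, which proves assertion 4. ∎

## VI. Assessment of the diffusion coefficient

In [2], the diffusion coefficient serves to measure the sampling rate. It involves infinite times, so it is not controlled by Err.

Fix a coordinate vector $e$. We use the following known result ([14]; see [15, Section 2] for the torus): there is a smooth function $\Psi$ with $-\mathcal L\Psi=e\cdot v$, which grows at most polynomially in $v$ together with all its derivatives. The Langevin diffusion coefficient in the direction $e$ is $D=\langle\Psi,e\cdot v\rangle$.

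**Theorem 7.** *Let $0<h\leqslant1/2$ and $hL\leqslant\gamma/2$. The process of Section IV with $\Gamma=\Gamma_h$ satisfies*
$$\limsup_{t\to\infty}\Big|\frac1{2t}\mathbb E_\mu\Big(\int_0^te\cdot V_s\,ds\Big)^2-D\Big|\leqslant CLh^3 .$$

*Proof.* Here $\|\cdot\|$ is the norm of $L^2(\mu)$. We first prove a bound of Kipnis–Varadhan type (see [16]). If $r\in L^2(\mu)$ has zero Gaussian average in $v$ for almost every $q$, then
$$\mathbb E_\mu\Big(\int_0^tr(Z_s)\,ds\Big)^2\leqslant\frac{4t}\gamma\|r\|^2. \tag{14}$$
Since $\Gamma\succeq\gamma I/2$, the Ornstein–Uhlenbeck operator $-\mathcal O_\Gamma$ has spectral gap at least $\gamma/2$ in $v$. The functions $r=\mathcal O_\Gamma\psi$, $\psi\in C_c^\infty$, are dense among those considered, so it suffices to treat them.

Let $y_t=\int_0^tP_sr\,ds$. By (6), and by (9) with $g=-\psi$,
$$\partial_t\|y_t\|^2=2\langle y_t,\mathcal Gy_t\rangle+2\langle y_t,r\rangle\leqslant-2\langle y_t,r\rangle-2\langle\psi,r\rangle .$$
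The left-hand side of (14) equals $2\int_0^t\langle y_s,r\rangle\,ds$. It is therefore at most $-2t\langle\psi,r\rangle$, and the spectral gap gives (14).

Now take $r=(\mathcal L_0+\sum_i\mathcal J_i-\mathcal L)\Psi$. By the flux computation of Section IV B, its average in $v$ vanishes for every $q$. By Lemma 4, $\|r\|\leqslant CLh^3$. All rates and derivatives involved grow polynomially, so Itô's formula shows that
$$M_t=\Psi(Z_t)-\Psi(Z_0)+\int_0^t\big(e\cdot V_s-r(Z_s)\big)\,ds$$
is a square-integrable martingale at equilibrium, with
$$\mathbb E_\mu M_t^2=2t\langle\Psi,e\cdot v-r\rangle=2t\big(D-\langle\Psi,r\rangle\big).$$
By (14), the $L^2$ norm of $\int_0^te\cdot V_s\,ds-M_t$ is at most $2\|\Psi\|+2\sqrt{t/\gamma}\,\|r\|$. Divide by $\sqrt{2t}$ and let $t\to\infty$. The limit superior in the statement is then at most $C(\|r\|+\|r\|^2)\leqslant CLh^3$. ∎

## Conclusion and perspectives

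Among admissible processes, the dynamical error of BOUNCE cannot be removed while the jumps conserve the kinetic energy. Changing only the kernels gives at best first order in the number of jumps. Lowering the friction as well allows third order, with the canonical measure still exactly invariant, and this is optimal.

These results have four limits. The constants depend on the dimension and on the potential, which is assumed smooth. The lower bounds concern the weak error from arbitrary initial conditions, and do not prevent a single averaged quantity from being more accurate. They do not cover methods with extra variables, such as clocks or stored forces. Finally, the time discretization of the new process and its performance on molecular systems remain to be studied.
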